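# Fractional iterates of the discrete-time algebraic Riccati operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated fixed-point iteration (AFPI) for the discrete-time algebraic Riccati equation (DARE) uses the fact that, for a positive integer $r$, the $r$th iterate of a Riccati operator with positive semidefinite weights is an operator of the same kind. We determine for which real $r$ this remains true. For every DARE of order $n$ with positive semidefinite weights, we extend the integer iterates to a semigroup of such operators, with complex coefficients in general, indexed by $\{0,1,\dots,n-1\}\cup(n-1,\infty)$. No stabilizability, detectability or nonsingularity is assumed, and the threshold $n-1$ is sharp. Consequently, every output of an AFPI step of order $p$ is also an output of a step of order $q$ if and only if $q$ divides $p$ or $p>(n-1)q$. The proof rests on an extension of the stability theorem for centered Lagrange interpolation. It also shows that every nonsingular $n\times n$ contraction has a logarithm $\Lambda$ with $\|e^{t\Lambda}\|\le 1$ for all $t\ge n-1$.

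**Key words.** discrete-time algebraic Riccati equation, accelerated fixed-point iteration, semigroup property, fractional iterate, matrix logarithm, critical exponent

**AMS subject classifications.** 39B12, 15A24, 15A16, 30E05

## 1. Introduction

This paper studies the iterates of the operator on the right-hand side of the discrete-time algebraic Riccati equation (DARE)

$$X=\mathcal R(X):=A^HX(I+GX)^{-1}A+H. \tag{1.1}$$

Here $A\in\mathbb C^{n\times n}$, and the weights $G=BR^{-1}B^H$, with $R>0$, and $H$ belong to the cone $\mathbb N_n$ of Hermitian positive semidefinite matrices. We collect the coefficients in a triple

$$\mathbb X=(A,G,H)\in\mathbb K_n^+:=\mathbb C^{n\times n}\times\mathbb N_n\times\mathbb N_n,$$

whose symplectic pencil is

$$M-zL:=\begin{bmatrix}A&0\\-H&I\end{bmatrix}-z\begin{bmatrix}I&G\\0&A^H\end{bmatrix}. \tag{1.2}$$

When $A$ is nonsingular, we call $L^{-1}M$ the symplectic matrix of $\mathbb X$. We write $T_X=(I+GX)^{-1}A$ for the closed-loop matrix, $\mathbb D$ for the open unit disk, $\|\cdot\|$ for the spectral norm and $\rho(\cdot)$ for the spectral radius. The largest modulus of an eigenvalue of $T$ in $\mathbb D$ is denoted by $\rho_{\mathbb D}(T)$, and is zero if there is no such eigenvalue.

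In linear-quadratic control, the $k$-fold composition $\mathcal R^{(k)}$ maps a terminal weight to the optimal cost over $k$ steps. This composition is again a Riccati operator. More generally, if $\mathcal R_1,\mathcal R_2$ have the triples $\mathbb X_1,\mathbb X_2\in\mathbb K_n^+$, then $\mathcal R_1\circ\mathcal R_2$ is given on $\mathbb N_n$ by the triple

$$F(\mathbb X_1,\mathbb X_2)=\big(A_2\Delta A_1,\;G_2+A_2\Delta G_1A_2^H,\;H_1+A_1^HH_2\Delta A_1\big),\qquad \Delta=(I+G_1H_2)^{-1}. \tag{1.3}$$

The operation $F$ is associative [11] and makes $\mathbb K_n^+$ a semigroup. Let $\mathbf F_r(\mathbb X)$ denote the $r$th power of $\mathbb X$ in it. Chiang and Fan [2] compute the extremal solutions of (1.1) by the accelerated fixed-point iteration AFPI($r$), which applies $\mathbf F_r$ repeatedly for an integer $r\ge2$. The case $r=2$ is the structure-preserving doubling algorithm [3].

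We ask whether $r$ has to be an integer. In control terms, can the sampling period be multiplied by a real number, so that the new problem is consistent with the old one and still has positive semidefinite weights? For a rational number $p/q$ this is a question about the AFPI alone: is $\mathbf F_p(\mathbb X)$ of the form $\mathbf F_q(\mathbb Y)$ with $\mathbb Y\in\mathbb K_n^+$?

The closest earlier work is that of Kuo, Lin and Shieh [9]. For a pencil of index at most one, they use a Hamiltonian logarithm to construct a continuous flow through the doubling iterates. Their flow keeps the weights Hermitian, but the weights may become indefinite and the flow may blow up at isolated times. We use the same ansatz. Our concern is the choice of the logarithm and the set of times at which semidefiniteness is guaranteed. To our knowledge this set has not been studied.

Thresholds depending on the dimension are known for other kinds of powers. FitzGerald and Horn [4] proved that the entrywise $\alpha$th power, $\alpha>0$, preserves the positive semidefinite $n\times n$ matrices with nonnegative entries exactly when $\alpha$ is an integer or $\alpha\ge n-2$. Conventional powers of these matrices are treated in [6, 8], and sets of the same shape occur in Gindikin's theorem on Riesz distributions [5]. In those problems the powers are taken of nonnegative numbers. The eigenvalues of (1.2) may surround the origin, and the principal logarithm admits no uniform threshold even for $n=2$; see Example 5.2.

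We show that the answer is the additive semigroup

$$\mathcal W_n:=\{0,1,\dots,n-1\}\cup(n-1,\infty).$$

The integer powers of every $\mathbb X\in\mathbb K_n^+$ extend to a semigroup $\{\mathbb X^t\}_{t\in\mathcal W_n}$ in $\mathbb K_n^+$, which preserves all Hermitian solutions of (1.1). Conversely, there is one triple for which no logarithm gives semidefinite weights at any positive $t\notin\mathcal W_n$. The fractional powers are complex in general. They can be taken real if the data are real and the finite nonzero eigenvalues of (1.2) lie in the open right half-plane.

The main step is Theorem 3.2, a bound for polynomials that interpolate a fractional power at the zeros of a nonnegative trigonometric polynomial. When all the zeros equal $1$, it reduces to the stability of centered Lagrange interpolation, which goes back to Strang [13] and to Iserles and Strang [7].

Section 2 describes $\mathbb K_n^+$ in terms of linear relations. In Section 3 we choose the logarithm, construct the fractional iterates and prove sharpness. The consequences for the AFPI are drawn in Section 4. Section 5 contains examples, and Section 6 concludes.

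## 2. Preliminaries

Since $A$ may be singular, we work with the linear relation defined by the pencil (1.2).

### 2.1. The graph of a triple

Write vectors of $\mathbb C^{2n}$ as $v=(x,y)$ and $v'=(x',y')$, with components in $\mathbb C^n$. The *graph* $\mathcal G(\mathbb X)$ is the $2n$-dimensional space of all pairs $(v,v')$ with $Mv=Lv'$, that is,

$$x'=Ax-Gy',\qquad y=Hx+A^Hy'. \tag{2.1}$$

It determines $\mathbb X$. The *product* of two relations $\mathcal G_1,\mathcal G_2$ consists of the pairs $(v,v'')$ such that $(v,v')\in\mathcal G_1$ and $(v',v'')\in\mathcal G_2$ for some $v'$.

Put $[v]:=x^Hy$. We call a subspace of $\mathbb C^{2n}\times\mathbb C^{2n}$ *dissipative* if $[v]-[v']$ is real and nonnegative on it. For symplectic matrices, the description of semidefinite weights by this form is classical; see [15] and, in the Riccati setting, [1].

**Lemma 2.1.** *The following statements hold.*

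(i) *For $\mathbb X_1,\mathbb X_2\in\mathbb K_n^+$, the product of $\mathcal G(\mathbb X_1)$ and $\mathcal G(\mathbb X_2)$ is $\mathcal G(F(\mathbb X_1,\mathbb X_2))$.*

(ii) *A $2n$-dimensional subspace $\mathcal G$ is the graph of an element of $\mathbb K_n^+$ if and only if it is dissipative and each of the components $x$ and $y'$ takes all values in $\mathbb C^n$ on $\mathcal G$.*

*Proof.* (i) Given $x$ and $y''$, the equations $x'=A_1x-G_1y'$ and $y'=H_2x'+A_2^Hy''$ have a unique solution, with $x'=\Delta(A_1x-G_1A_2^Hy'')$. Substituting it in the equations for $x''$ and $y$, and using $I-H_2\Delta G_1=\Delta^H$, gives (1.3).

(ii) On a graph we have $[v]-[v']=x^HHx+y'^HGy'$, so the conditions are necessary.

Conversely, suppose that they hold. The sesquilinear form $\langle g_1,g_2\rangle=x_1^Hy_2-x_1'^Hy_2'$ is then Hermitian and positive semidefinite on $\mathcal G$. Let $g\in\mathcal G$ have $x=y'=0$. Then $\langle g,g\rangle=0$, so the Cauchy–Schwarz inequality gives

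$$x_1^Hy=\langle g_1,g\rangle=0,\qquad x'^Hy_1'=-\langle g,g_1\rangle=0\qquad\text{for all }g_1\in\mathcal G.$$

Hence $y=x'=0$. Thus $(x,y')$ are coordinates on $\mathcal G$, and we can write $x'=Ax-Gy'$ and $y=Hx+Dy'$. In these coordinates the form has the matrix

$$\begin{bmatrix}H&D-A^H\\0&G^H\end{bmatrix}.$$

This matrix is Hermitian positive semidefinite, so $D=A^H$ and $G,H\in\mathbb N_n$. ∎

A pair $(E,E')$ of operators on $\mathbb C^{2n}$ is called dissipative if the subspace $\{(Eu,E'u):u\in\mathbb C^{2n}\}$ is dissipative. The next lemma says that finite Blaschke products preserve this property.

**Lemma 2.2.** *Let $(E,E')$ be a dissipative pair with $EE'=E'E$. If $a_1,\dots,a_k\in\mathbb D$ and $|\tau|=1$, then the pair*

$$\Big(\prod_{i=1}^k(E-\bar a_iE'),\ \ \tau\prod_{i=1}^k(E'-a_iE)\Big)$$

*is dissipative.*

*Proof.* The constant $\tau$ has no effect on $[\,\cdot\,]$. A single factor is covered by the identity

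$$[v-\bar av']-[v'-av]=(1-|a|^2)([v]-[v']).$$

If $(E_1,E_1')$ and $(E_2,E_2')$ are dissipative and all four operators commute, then

$$[E_1E_2u]-[E_1'E_2'u]=\big([E_1E_2u]-[E_1'E_2u]\big)+\big([E_2E_1'u]-[E_2'E_1'u]\big)\ge0.$$

The assertion follows by induction. ∎

### 2.2. The spectral decomposition of the pencil

A Laurent polynomial $w$ that is real on $\partial\mathbb D$ satisfies $w(1/\bar z)=\overline{w(z)}$. Its *degree* is the largest $d$ for which the coefficients of $z^{\pm d}$ are nonzero. It then has $2d$ zeros in $\mathbb C\setminus\{0\}$, counted with multiplicity.

**Lemma 2.3.** *Let $\mathbb X\in\mathbb K_n^+$ and $w(z):=(-z)^{-n}\det(zL-M)$.*

(i) *The Laurent polynomial $w$ is not identically zero, is nonnegative on $\partial\mathbb D$, and has degree $d\le n$.*

(ii) *There is a decomposition $\mathbb C^{2n}=V_0\oplus V_1\oplus V_\infty$, with $\dim V_0=\dim V_\infty=n-d$, in which $\mathcal G(\mathbb X)$ is given by*

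$$v_0'=N_0v_0,\qquad v_1'=Sv_1,\qquad v_\infty=N_\infty v_\infty'. \tag{2.2}$$

*Here $N_0,N_\infty$ are nilpotent, and the characteristic polynomial of $S$ is a constant multiple of $z^dw(z)$.*

*Proof.* If $|z|=1$ and $Z=zI-A$ is nonsingular, then

$$w(z)=\det\begin{bmatrix}Z&-G\\H&Z^H\end{bmatrix}=|\det Z|^2\det\big(I+Z^{-H}HZ^{-1}G\big)>0,$$

because a product of two positive semidefinite matrices has nonnegative eigenvalues. This proves (i).

The pencil is therefore regular. Its determinant has degree $n+d$ and vanishes to order $n-d$ at the origin, so each of the eigenvalues $0$ and $\infty$ has multiplicity $n-d$. Statement (ii) is now the Weierstrass canonical form. ∎

## 3. Fractional iterates of the Riccati operator

In view of (2.2), a fractional iterate should replace $S$ by $S^t$. We first select the branch of the logarithm that defines $S^t$.

### 3.1. The choice of the logarithm

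In this subsection $w$ is any Laurent polynomial of degree $d\ge1$ that is nonnegative on $\partial\mathbb D$, and

$$\kappa:=\max_{|z|=1}w(z)>0.$$

We cut the plane along a curve on which $w$ is real and at least $\kappa$.

**Lemma 3.1.** *There is a continuous function $\zeta:[\kappa,\infty)\to\mathbb C\setminus\{0\}$ with the following properties.*

(i) *We have $w(\zeta(c))=c$, $|\zeta(\kappa)|=1$, $|\zeta(c)|<1$ for $c>\kappa$, and $\zeta(c)\to0$ as $c\to\infty$. The image of $\zeta$, together with $0$, is a simple piecewise smooth arc.*

(ii) *If all zeros of $w$ lie in the open right half-plane, then $\operatorname{Re}\zeta(c)<0$ for all $c$.*

*Proof.* (i) The polynomial $z^d(w(z)-c)$ has nonzero leading and constant coefficients that do not depend on $c$. Its roots can therefore be labeled as nonvanishing continuous functions of $c\in[\kappa,\infty)$. Take one that starts at a point of $\partial\mathbb D$ where $w=\kappa$.

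For $c>\kappa$ there is no root on $\partial\mathbb D$. After replacing $\zeta$ by $1/\bar\zeta$ if necessary, we thus have $|\zeta(c)|<1$ for all $c>\kappa$. The identity $w(\zeta(c))=c$ shows that $\zeta$ is injective and tends to $0$.

The function $\zeta$ is analytic except at the finitely many critical values of $w$, where it has one-sided Puiseux expansions. For large $c$ it is a convergent power series in $c^{-1/d}$ that begins with a nonzero linear term. Hence the arc is piecewise smooth.

(ii) By the Fejér–Riesz factorization, $w$ is a positive multiple of a product of $d$ factors

$$w_j(z)=(z-\lambda_j)(z^{-1}-\bar\lambda_j),\qquad \operatorname{Re}\lambda_j>0.$$

On $\partial\mathbb D$ we have $w_j(z)=|z-\lambda_j|^2$. If $\operatorname{Re}z>0$, each factor increases when $z$ is replaced by $-\bar z$. At $z=\pm i$, each factor increases as $z$ moves to the left along the circle. Thus $\operatorname{Re}\zeta(\kappa)<0$.

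Put $\xi=z\bar\lambda_j/|\lambda_j|$, so that $w_j(z)=1+|\lambda_j|^2-|\lambda_j|(\xi+\xi^{-1})$. This lies in $(-\infty,0]$ only if $\xi>0$. The sum of principal arguments $\varphi=\sum_j\operatorname{Arg}w_j$ is therefore continuous on $\{z\neq0:\operatorname{Re}z\le0\}$. It vanishes at $\zeta(\kappa)$, and it remains zero as long as $\zeta(c)$ stays in this set, since $w(\zeta(c))>0$.

At a point $z=iy$ with $0<|y|<1$, however, the numbers $\operatorname{Im}w_j(z)=(y^{-1}-y)\operatorname{Re}\lambda_j$ are nonzero and have the same sign. Hence $\varphi(iy)\ne0$, and the arc never reaches the imaginary axis. ∎

Let $\Gamma$ consist of the points $\zeta(c)$ and $1/\overline{\zeta(c)}$ for $c\ge\kappa$. It is a simple arc, which we orient from $0$ to $\infty$. The domain $\Omega=\mathbb C\setminus(\Gamma\cup\{0\})$ is simply connected and invariant under $z\mapsto1/\bar z$. It contains the zeros of $w$, because $w\ge\kappa$ on $\Gamma$.

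Fix a holomorphic branch $\ell$ of the logarithm on $\Omega$. Since $\ell$ is purely imaginary on $\Omega\cap\partial\mathbb D$, the identity theorem gives

$$\ell(1/\bar z)=-\overline{\ell(z)}. \tag{3.1}$$

In the situation of Lemma 3.1(ii) we take $\ell(1)=0$, so that $\ell$ is the principal logarithm on the right half-plane.

We say that $g$ *interpolates* $f$ at the zeros of $w$ if $(g-f)/w$ is holomorphic near these zeros.

**Theorem 3.2.** *Let $0<\delta<1$ and $f=e^{(d-1+\delta)\ell}$.*

(i) *The polynomial $P$ of degree at most $2d-1$ that interpolates $f$ at the zeros of $w$ satisfies $|P(z)|\le1$ for $|z|\le1$.*

(ii) *There is a finite Blaschke product $\beta$, with no pole at a zero of $w$, that interpolates $f$ at the zeros of $w$.*

*Proof.* (i) We shall express $z^{1-d}P(z)$, for $|z|=1$, as an average of numbers of modulus at most one.

*Step 1: an integral formula for $P$.* The boundary values of $\ell$ on the left and right sides of $\Gamma$ are $s-i\pi$ and $s+i\pi$, where $s$ is continuous on $\Gamma$ and $e^{s(\zeta)}=-\zeta$. By continuity from the point of $\Gamma$ on the unit circle, $s(1/\bar\zeta)=-\overline{s(\zeta)}$.

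For $z\in\Omega$ define a finite complex measure on $\Gamma$ by

$$d\mu_z(\zeta)=\frac{\sin\pi\delta}{\pi}\,\frac{z\,e^{\delta s(\zeta)}}{z-\zeta}\,\frac{d\zeta}{\zeta}.$$

Apply Cauchy's formula to $e^{\delta\ell(z)}/z$, using a keyhole contour around $\Gamma$. Circles of small radius $\varepsilon$ and large radius $\varrho$ contribute $O(\varepsilon^\delta)$ and $O(\varrho^{\delta-1})$, respectively. In the limit we obtain

$$e^{\delta\ell(z)}=\int_\Gamma d\mu_z(\zeta). \tag{3.2}$$

Now put

$$Q(z):=\int_\Gamma\Big(1-\frac{w(z)}{w(\zeta)}\Big)\,d\mu_z(\zeta). \tag{3.3}$$

As a function of $z$, the expression $z(w(\zeta)-w(z))/(z-\zeta)$ is a linear combination of $z^{1-d},\dots,z^d$. The same is then true of $Q$. By (3.2),

$$\frac{Q(z)-e^{\delta\ell(z)}}{w(z)}=-\int_\Gamma\frac{d\mu_z(\zeta)}{w(\zeta)},$$

and the right-hand side is holomorphic on $\Omega$. Uniqueness of Hermite interpolation gives $P=z^{d-1}Q$.

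*Step 2: a convex combination.* Let $z\in\Omega\cap\partial\mathbb D$. Since $w(\zeta)$ is real and at least $\kappa$ on $\Gamma$,

$$1-\frac{w(z)}{w(\zeta)}=1-\frac{w(z)}{\kappa}+w(z)\int_\kappa^{w(\zeta)}\frac{dc}{c^2}.$$

Inserting this in (3.3) and using Fubini's theorem, we find

$$Q(z)=\Big(1-\frac{w(z)}\kappa\Big)e^{\delta\ell(z)}+\int_\kappa^\infty\Phi_c(z)\,\frac{w(z)\,dc}{c^2},\qquad \Phi_c(z):=\int_{\{\zeta\in\Gamma:\ w(\zeta)>c\}}d\mu_z. \tag{3.4}$$

Because $0\le w(z)\le\kappa$, the weights in (3.4) are nonnegative and have total mass one. Moreover $|e^{\delta\ell(z)}|=1$. It remains to show that $|\Phi_c(z)|\le1$ for $c>\kappa$.

*Step 3: the bound for $\Phi_c$.* Write $s(\zeta(c))=-a+ib$, where $a>0$ and $b$ is real. The integral defining $\Phi_c$ runs over two arcs. The first goes from $0$ to $\zeta(c)$ within a compact subset of $\mathbb D$. The second is its reflection, which starts at the point with $s=a+ib$ and goes to $\infty$. On these arcs we have, respectively, the uniformly convergent expansions

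$$\frac z{z-\zeta}=\sum_{j\le0}(-1)^je^{-js}z^j,\qquad \frac z{z-\zeta}=-\sum_{j\ge1}(-1)^je^{-js}z^j.$$

Since $d\zeta/\zeta=ds$, termwise integration yields

$$\Phi_c(z)=\sum_{j\in\mathbb Z}\frac{\sin\pi(\delta-j)}{\pi(\delta-j)}\;e^{-a|\delta-j|+ib(\delta-j)}\,z^j. \tag{3.5}$$

The first factor in (3.5) is the $j$th Fourier coefficient of the $2\pi$-periodic function $g$ that equals $e^{i\delta\theta}$ on $(-\pi,\pi]$. The second is the characteristic function, at $\delta-j$, of the Cauchy distribution with center $b$ and scale $a$. Comparing Fourier coefficients of continuous functions, we get

$$\Phi_c(e^{i\theta})=\int_{\mathbb R}e^{i\delta y}g(\theta-y)\,\frac{a\,dy}{\pi\big(a^2+(y-b)^2\big)}.$$

As $|g|=1$, it follows that $|\Phi_c|\le1$ on the circle. Hence $|P|\le1$ on $\partial\mathbb D$, and the maximum principle proves (i).

(ii) We use a classical device from the approximation of bounded analytic functions by inner functions; see [12, Chapter 5]. Let $k=2d-1$ and $\widetilde P(z)=z^k\overline{P(1/\bar z)}$. This polynomial is bounded by one on $\overline{\mathbb D}$, and by (3.1) it interpolates $z^k/f$ at the zeros of $w$.

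Choose $\tau\in\partial\mathbb D$ such that $1+\tau\widetilde P$ vanishes at none of these zeros, and put

$$\beta=\frac{P+\tau z^k}{1+\tau\widetilde P}.$$

The denominator is not identically zero, so by the maximum principle it has no zero in $\mathbb D$. On $\partial\mathbb D$ the numerator equals $\tau z^k\overline{(1+\tau\widetilde P)}$. Thus $\beta$ is rational, holomorphic in $\mathbb D$ and unimodular on $\partial\mathbb D$, so it is a finite Blaschke product, possibly constant. Finally,

$$\beta-f=\frac{(P-f)+\tau(z^k-f\widetilde P)}{1+\tau\widetilde P},$$

which shows that $\beta$ interpolates $f$. ∎

**Remark 3.3.** For $w(z)=(2-z-z^{-1})^d$, the polynomial $P$ is the Taylor polynomial of $z^{d-1+\delta}$ at $z=1$. Its coefficients are the Lagrange weights of the nodes $0,\dots,2d-1$ at the point $d-1+\delta$. In this case Theorem 3.2(i) is the known stability of interpolation in the central interval [7, 13].

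### 3.2. Existence of the fractional iterates

**Theorem 3.4.** *For every $\mathbb X\in\mathbb K_n^+$ there are triples*

$$\mathbb X^t=\big(A^{(t)},G^{(t)},H^{(t)}\big)\in\mathbb K_n^+,\qquad t\in\mathcal W_n,$$

*with Riccati operators $\mathcal R^{(t)}$, such that the following statements hold.*

(i) *We have $\mathbb X^0=(I,0,0)$, $\mathbb X^1=\mathbb X$ and*

$$F(\mathbb X^{t_1},\mathbb X^{t_2})=\mathbb X^{t_1+t_2},\qquad t_1,t_2\in\mathcal W_n.$$

*The map $t\mapsto\mathbb X^t$ is real analytic on $(n-1,\infty)$.*

(ii) *If $X$ is a Hermitian solution of (1.1), then $I+G^{(t)}X$ is nonsingular and $X=\mathcal R^{(t)}(X)$.*

(iii) *If $A$ is nonsingular, the symplectic matrix of $\mathbb X^t$ is $e^{t\mathcal H}$, where $\mathcal H$ is a Hamiltonian logarithm of $L^{-1}M$ that does not depend on $t$.*

(iv) *If the finite nonzero eigenvalues of (1.2) lie in the open right half-plane, the construction uses the principal logarithm. In that case $\mathbb X^t$ is real whenever $\mathbb X$ is real.*

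*Proof.* (i) Take $w$, $d$ and the decomposition from Lemma 2.3. If $d\ge1$, let $\ell$ be the branch chosen in Section 3.1 and put $S^t=e^{t\ell(S)}$. If $d=0$, the space $V_1$ is trivial. For noninteger $t\in\mathcal W_n$ put $N_0^t=0$ and $N_\infty^t=0$. Define the $2n$-dimensional subspace $\mathcal G^t$ by

$$v_0'=N_0^tv_0,\qquad v_1'=S^tv_1,\qquad v_\infty=N_\infty^tv_\infty'. \tag{3.6}$$

The operators $N_0^t$ and $N_\infty^t$ vanish for all $t>n-1$. Hence the product of $\mathcal G^{t_1}$ and $\mathcal G^{t_2}$ is $\mathcal G^{t_1+t_2}$ for all $t_1,t_2\in\mathcal W_n$.

We must show that each $\mathcal G^t$ is the graph of an element of $\mathbb K_n^+$. By Lemma 2.1(i) this holds for integer $t$, and it suffices to treat $t=n-1+\delta$ with $0<\delta<1$. If $d=0$, then $\mathcal G^t=\mathcal G^n$ and we are done.

Let $d\ge1$. By (2.2), the commuting operators

$$E=I\oplus I\oplus N_\infty,\qquad E'=N_0\oplus S\oplus I$$

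parametrize $\mathcal G(\mathbb X)$, so they form a dissipative pair. Let

$$\beta(z)=\tau\prod_i\frac{z-a_i}{1-\bar a_iz}$$

be the Blaschke product of Theorem 3.2(ii). Each $I-\bar a_iS$ is nonsingular, and $\beta(S)=S^{d-1+\delta}$. Lemma 2.2, applied to $z^{n-d}\beta(z)$, shows that

$$U=E^{n-d}\prod_i(E-\bar a_iE'),\qquad U'=\tau(E')^{n-d}\prod_i(E'-a_iE)$$

form a dissipative pair. These operators act on the three summands as follows.

- On $V_0$, the operator $U$ is invertible and $U'=0$.
- On $V_1$, the operator $U$ is invertible and $U'=S^{n-d}\beta(S)U=S^tU$.
- On $V_\infty$, we have $U=0$ and $U'$ is invertible.

Thus $(U,U')$ parametrizes $\mathcal G^t$, which is therefore dissipative.

As $(v,v')$ runs through $\mathcal G^t$, the vector $v$ fills $V_0\oplus V_1$ and $v'$ fills $V_1\oplus V_\infty$. The same is true of $\mathcal G^n$, which is the graph of a triple. Consequently each of $x$ and $y'$ takes all values on $\mathcal G^t$. Lemma 2.1(ii) now gives $\mathcal G^t=\mathcal G(\mathbb X^t)$ with $\mathbb X^t\in\mathbb K_n^+$, and Lemma 2.1(i) gives the semigroup law.

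For $t>n-1$, the space (3.6) has a basis depending analytically on $t$. The triple $\mathbb X^t$ is obtained from this basis by passing to the coordinates $(x,y')$, so it is analytic as well.

(ii) Let $\mathcal L=\{(x,Xx):x\in\mathbb C^n\}$. By (1.1), the pair $\big((x,Xx),(T_Xx,XT_Xx)\big)$ belongs to $\mathcal G^1$ for every $x$. Iterating, we see that every $v\in\mathcal L$ is the first member of a pair in $\mathcal G^n$. Hence $\mathcal L\subseteq V_0\oplus V_1$, and $\mathcal L$ is invariant under $N_0\oplus S$.

Since $N_0$ and $S$ have disjoint spectra, $N_0^t\oplus S^t$ is a polynomial in $N_0\oplus S$ and also leaves $\mathcal L$ invariant. So for every $x$ there is an $x'$ with

$$(I+G^{(t)}X)x'=A^{(t)}x,\qquad Xx=H^{(t)}x+(A^{(t)})^HXx'. \tag{3.7}$$

Suppose that $u^H(I+G^{(t)}X)=0$. Then $u^HA^{(t)}=0$ by (3.7), and $u=-XG^{(t)}u$. The vector $v'=(-G^{(t)}u,u)$ therefore lies in $\mathcal L$ and satisfies $(0,v')\in\mathcal G^t$. By (3.6), $v'\in V_\infty\cap\mathcal L=\{0\}$. Thus $I+G^{(t)}X$ is nonsingular, and (3.7) reads $X=\mathcal R^{(t)}(X)$.

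(iii) Here $d=n$ and $S=L^{-1}M$. Put $\mathcal H=\ell(S)$. Then $\mathcal G^t$ is the graph of the matrix $e^{t\mathcal H}$, which is therefore the symplectic matrix of $\mathbb X^t$. With $J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$, differentiating $(e^{t\mathcal H})^HJe^{t\mathcal H}=J$ at any $t>n-1$ gives $\mathcal H^HJ+J\mathcal H=0$.

(iv) The first assertion follows from Lemma 3.1(ii). For real data, the decomposition (2.2) and the principal powers of $S$ are compatible with complex conjugation. Then $\mathcal G^t$ is invariant under conjugation, so its triple is real. ∎

**Remark 3.5.** One special case follows from [4]. Let $n\ge2$, $H=0$ and $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with all $\lambda_i>0$. Then $G^{(t)}$ is the entrywise product of $G$ and the matrix with entries

$$t\int_0^1(1-u+u\lambda_i\lambda_j)^{t-1}\,du.$$

By the theorem of FitzGerald and Horn, this matrix is positive semidefinite when $t-1\ge n-2$.

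### 3.3. Sharpness of the threshold

Let $A_*$ be the upper triangular $n\times n$ Jordan block with eigenvalue $1$, and let $e_n$ be the last unit vector. Put $\mathbb X_*=(A_*,e_ne_n^H,0)$ and denote its symplectic matrix by $S_*$.

**Theorem 3.6.** *Let $t>0$ and $t\notin\mathcal W_n$.*

(i) *For no logarithm $\mathcal H$ of $S_*$ is $e^{t\mathcal H}$ the symplectic matrix of an element of $\mathbb K_n^+$.*

(ii) *If $t=p/q$ with positive integers $p,q$, then $\mathbb X_*$ has a neighborhood in $\mathbb K_n^+$ such that, for every $\mathbb X$ in it, the equation $\mathbf F_q(\mathbb Y)=\mathbf F_p(\mathbb X)$ has no solution $\mathbb Y\in\mathbb K_n^+$. In particular, this happens for some $\mathbb X$ with $G>0$ and $H>0$.*

*Proof.* (i) The matrix

$$S_*=\begin{bmatrix}A_*&-e_ne_n^HA_*^{-H}\\0&A_*^{-H}\end{bmatrix}$$

has only the eigenvalue $1$. An eigenvector $(x,y)$ satisfies $A_*^Hy=y$ and $(A_*-I)x=e_ne_n^Hy$. The first equation makes $y$ a multiple of $e_n$, and the last row of the second then gives $y=0$. So $S_*$ has a single Jordan block.

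Any matrix commuting with $S_*$ is a polynomial in $S_*$ and hence has a single eigenvalue. The logarithms of $S_*$ are therefore $\mathcal N+2\pi ijI$, $j\in\mathbb Z$, where $\mathcal N$ is the nilpotent logarithm. It suffices to show that no nonzero multiple of $e^{t\mathcal N}$ is the symplectic matrix of an element of $\mathbb K_n^+$.

The weight $G$ is recovered from the blocks of a symplectic matrix $S$ as $-S_{12}S_{22}^{-1}$, which is unchanged by scalar factors. For $S=e^{t\mathcal N}$, this expression is a matrix polynomial $G_*(t)$. At positive integers, (1.3) gives

$$G_*(t)=\sum_{j=0}^{t-1}A_*^je_ne_n^H(A_*^j)^H.$$

The entries of $A_*^je_n$ are $\binom j{n-1},\dots,\binom j0$. Thus every real polynomial in $j$ of degree less than $n$ has the form $\xi^TA_*^je_n$ with $\xi\in\mathbb R^n$.

For $1\le k\le n-1$, consider the discrete Chebyshev polynomial $C_k(j;t)$, defined as $k!$ times the $k$th forward difference in $j$ of $\binom jk\binom{j-t}k$. It has degree $k$ in $j$, and its coefficients are polynomials in $t$. For integers $t>k$ it satisfies [14, Section 2.8]

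$$\sum_{j=0}^{t-1}C_k(j;t)^2=\frac{t(t^2-1^2)\cdots(t^2-k^2)}{2k+1}.$$

Let $\xi_k(t)$ be the vector corresponding to $C_k(\cdot\,;t)$. We obtain the polynomial identity

$$\xi_k(t)^TG_*(t)\,\xi_k(t)=\frac{t(t^2-1^2)\cdots(t^2-k^2)}{2k+1},\qquad t\in\mathbb R.$$

The right-hand side is negative for $k-1<t<k$. Every positive $t\notin\mathcal W_n$ lies in one of these intervals, so $G_*(t)\notin\mathbb N_n$.

(ii) Suppose first that $\mathbf F_q(\mathbb Y)=\mathbf F_p(\mathbb X_*)$. By (1.3), the first component of $\mathbb Y$ is nonsingular, and the symplectic matrix $Y$ of $\mathbb Y$ satisfies $Y^q=S_*^p$. Since $S_*^p$ has a single Jordan block, $Y$ has a single eigenvalue $\omega$, with $\omega^q=1$. Taking the nilpotent logarithm of $\omega^{-1}Y$ gives $Y=\omega e^{t\mathcal N}$. This was excluded in the proof of (i).

Now suppose that $\mathbb X_i\to\mathbb X_*$ and $\mathbf F_q(\mathbb Y_i)=\mathbf F_p(\mathbb X_i)$, where $\mathbb Y_i=(A_i,G_i,H_i)\in\mathbb K_n^+$. By (1.3), both weights of $\mathbf F_k(\mathbb Y_i)$ are nondecreasing in $k$. For $k\le2nq$ they are therefore dominated by the weights of $\mathbf F_{2np}(\mathbb X_i)$, and so are bounded uniformly in $i$. In particular, $G_i$ and $H_i$ are bounded.

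Let $W_i$ be the second component of $\mathbf F_{nq}(\mathbb Y_i)=\mathbf F_{np}(\mathbb X_i)$. Then $W_i\to G_*(np)>0$. For large $i$, the second component of $\mathbf F_{nq+1}(\mathbb Y_i)$ equals

$$G_i+A_i(W_i^{-1}+H_i)^{-1}A_i^H.$$

This matrix is bounded, and $(W_i^{-1}+H_i)^{-1}$ is bounded below by a fixed positive definite matrix. Hence $A_i$ is bounded too. A subsequence of $\mathbb Y_i$ then converges to some $\mathbb Y\in\mathbb K_n^+$ with $\mathbf F_q(\mathbb Y)=\mathbf F_p(\mathbb X_*)$, a contradiction. ∎

The same threshold holds for contractions.

**Corollary 3.7.** *Every nonsingular $T\in\mathbb C^{n\times n}$ with $\|T\|\le1$ has a logarithm $\Lambda$ such that $\|e^{t\Lambda}\|\le1$ for all $t\in\mathcal W_n$. For each positive $t\notin\mathcal W_n$, there is such a matrix $T$ with $\|e^{t\Lambda}\|>1$ for all its logarithms $\Lambda$.*

*Proof.* Let $\chi$ be the characteristic polynomial of $T$. Apply Section 3.1 to $w(z)=\chi(z)\overline{\chi(1/\bar z)}$, which has degree $n$, and put $\Lambda=\ell(T)$. Then $e^{(n-1+\delta)\Lambda}=P(T)$, with $P$ as in Theorem 3.2(i). Von Neumann's inequality gives $\|P(T)\|\le\max_{|z|\le1}|P(z)|\le1$. Multiplication by integer powers of $T$ proves the first assertion.

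For the second, take $T=\varepsilon I+(1-\varepsilon)(A_*-I)$ with $0<\varepsilon<1$. Its logarithms differ by integer multiples of $2\pi iI$. The $(1,n)$ entry of $e^{t\Lambda}$ has modulus

$$\left|\binom t{n-1}\right|\varepsilon^{t-n+1}(1-\varepsilon)^{n-1},$$

which tends to infinity as $\varepsilon\to0$. ∎

## 4. Acceleration with a real order

### 4.1. Comparison of the AFPI steps

The set $\mathbf F_r(\mathbb K_n^+)$ consists of the triples that one step of AFPI($r$) can produce. We can now decide all inclusions among these sets.

**Theorem 4.1.** *For positive integers $p$ and $q$, the following statements are equivalent.*

(i) $\mathbf F_p(\mathbb K_n^+)\subseteq\mathbf F_q(\mathbb K_n^+)$.

(ii) *Either $q$ divides $p$, or $p>(n-1)q$.*

*Proof.* Statement (ii) says that $p/q\in\mathcal W_n$. If it holds, then $\mathbf F_p(\mathbb X)=\mathbf F_q(\mathbb X^{p/q})$ by Theorem 3.4(i). If it fails, then $\mathbf F_p(\mathbb X_*)\notin\mathbf F_q(\mathbb K_n^+)$ by Theorem 3.6(ii). ∎

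For instance, $\mathbf F_{2n-1}(\mathbb X)$ is always the result of a doubling step applied to an element of $\mathbb K_n^+$. For $n\ge2$, the triple $\mathbf F_{2n-3}(\mathbb X)$ need not be.

### 4.2. Convergence analysis

We use three known facts.

**(a)** Completing the square shows that, for $Z\in\mathbb N_n$ and every feedback matrix $K$,

$$\mathcal R(Z)\le H+K^HRK+(A-BK)^HZ(A-BK). \tag{4.1}$$

Equality holds for $K=(R+B^HZB)^{-1}B^HZA$, and then $A-BK=T_Z$. In particular, the Riccati operator of any element of $\mathbb K_n^+$ is order preserving on $\mathbb N_n$.

**(b)** If $\mathcal R(Z)\le Z$ for some $Z\in\mathbb N_n$, then (1.1) has a minimal positive semidefinite solution $X_{+,m}$. The integer iterates $\mathcal R^{(j)}(0)$ increase to it, and [2, Theorem 3.1]

$$\limsup_{j\to\infty}\|\mathcal R^{(j)}(0)-X_{+,m}\|^{1/j}\le\rho_{\mathbb D}(T_{X_{+,m}})^2.$$

**(c)** If $(A,B)$ is stabilizable, then (1.1) has a maximal Hermitian solution $X_{+,M}$. It satisfies $X_{+,M}\ge0$ and $\rho(T_{X_{+,M}})\le1$; see [10, Chapter 13] and [2, Section 3.1].

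Now let $r>1$ be real and $\widehat X_0\in\mathbb N_n$. For every $k$ with $r^k\in\mathcal W_n$, and hence for all large $k$, define

$$\mathbf H_k=H^{(r^k)},\qquad \widehat X_k=\mathcal R^{(r^k)}(\widehat X_0).$$

These matrices are defined for all $k\ge0$ if $r\in\mathcal W_n$. For integer $r$ they are the two sequences generated by AFPI($r$). The next theorem extends the estimates for positive semidefinite solutions in [2, Section 4.3] to real $r$.

**Theorem 4.2.** *Let $r>1$ be real.*

(i) *If $\mathcal R(Z)\le Z$ for some $Z\in\mathbb N_n$, then*

$$\limsup_{k\to\infty}\|\mathbf H_k-X_{+,m}\|^{1/r^k}\le\rho_{\mathbb D}(T_{X_{+,m}})^2<1.$$

(ii) *If $(A,B)$ is stabilizable and $\widehat X_0\ge X_{+,M}$, then $\widehat X_k\to X_{+,M}$ and*

$$\limsup_{k\to\infty}\|\widehat X_k-X_{+,M}\|^{1/r^k}\le\rho(T_{X_{+,M}})^2.$$

*Thus the convergence has R-order at least $r$ when $\rho(T_{X_{+,M}})<1$.*

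(iii) *If $(A,B)$ is stabilizable and $0<t\in\mathcal W_n$, then $X_{+,m}$ and $X_{+,M}$ are also the minimal and maximal positive semidefinite solutions of $X=\mathcal R^{(t)}(X)$.*

*Proof.* For real $t\ge n$ write $t=j+\theta$, where $j=\lfloor t\rfloor-n$ and $\theta\in[n,n+1]$. Then $\mathcal R^{(t)}=\mathcal R^{(j)}\circ\mathcal R^{(\theta)}$, and $j/t\to1$ as $t\to\infty$.

(i) We have $H^{(t)}=\mathcal R^{(t)}(0)$. Monotonicity and Theorem 3.4(ii) give

$$\mathcal R^{(j)}(0)\le\mathcal R^{(t)}(0)\le\mathcal R^{(t)}(X_{+,m})=X_{+,m}.$$

The assertion follows from (b).

(ii) By continuity, there is a $c>0$ with $\mathcal R^{(\theta)}(\widehat X_0)\le cI$ for all $\theta\in[n,n+1]$. Choose $K$ with $\rho(A-BK)<1$, and let $Y$ solve the Stein equation

$$Y-(A-BK)^HY(A-BK)=H+K^HRK+cI.$$

Then $Y\ge cI$, and $\mathcal R(Y)\le Y$ by (4.1). Therefore

$$X_{+,M}\le\mathcal R^{(t)}(\widehat X_0)\le\mathcal R^{(j)}(Y).$$

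The right-hand side decreases to a solution of (1.1), which equals $X_{+,M}$ by maximality. This proves convergence.

For the rate, put $T=T_{X_{+,M}}$ and apply (4.1) repeatedly with the feedback belonging to $X_{+,M}$. This gives

$$0\le\mathcal R^{(j)}(Y)-X_{+,M}\le(T^j)^H(Y-X_{+,M})T^j,$$

and the estimate follows.

(iii) Both matrices are solutions by Theorem 3.4(ii). Any solution $X\in\mathbb N_n$ satisfies

$$\mathcal R^{(kt)}(0)\le X\le\mathcal R^{(kt)}(X+X_{+,M}),\qquad k\ge1.$$

By the proofs of (i) and (ii), these bounds tend to $X_{+,m}$ and $X_{+,M}$, respectively. ∎

## 5. Examples

The following three examples can be computed in closed form.

**Example 5.1.** For $n=2$, the triple $\mathbb X_*$ of Section 3.3 gives

$$A_*^t=\begin{bmatrix}1&t\\0&1\end{bmatrix},\qquad G_*(t)=\begin{bmatrix}\frac{t(t-1)(2t-1)}6&\frac{t(t-1)}2\\[2pt]\frac{t(t-1)}2&t\end{bmatrix},\qquad \det G_*(t)=\frac{t^2(t^2-1)}{12}.$$

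In particular,

$$G_*(1/2)=\begin{bmatrix}0&-1/8\\-1/8&1/2\end{bmatrix},\qquad G_*(3/2)=\begin{bmatrix}1/4&3/8\\3/8&3/2\end{bmatrix}.$$

The first matrix is indefinite, so $\mathbb X_*$ is not the result of a doubling step in $\mathbb K_2^+$. The second is positive definite. One doubling step applied to $(A_*^{3/2},G_*(3/2),0)$ returns $\mathbf F_3(\mathbb X_*)$, whose second component is $\begin{bmatrix}5&3\\3&3\end{bmatrix}$.

**Example 5.2.** This example shows that the branch of the logarithm must depend on the data. Let $\pi/2<\alpha<\pi$ and

$$A=\operatorname{diag}(e^{i\alpha},e^{-i\alpha}),\qquad G=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad H=0.$$

Assign the logarithms $i\theta_\pm$ to the eigenvalues $e^{\pm i\alpha}$, and put $\phi=(\theta_+-\theta_-)/2$. The weight $G(t)$ read off from the $t$th power of the symplectic matrix has diagonal entries $t$, and

$$\det G(t)=t^2-\frac{\sin^2t\phi}{\sin^2\phi}.$$

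The principal logarithm gives $\phi=\alpha$. For every fixed noninteger $t$, however large, the determinant then tends to $-\infty$ as $\alpha\to\pi$.

Here $w(z)=(z+z^{-1}-2\cos\alpha)^2$, which attains its maximum on $\partial\mathbb D$ at $z=1$. The cut of Section 3.1 is the positive real axis. It gives $|\phi|=\pi-\alpha<\pi/2$, and the determinant is nonnegative for all $t\ge1$.

**Example 5.3.** An individual equation may admit more exponents than $\mathcal W_n$. The first example of [2] has $A=\operatorname{diag}(3,1/2)$, $G=\operatorname{diag}(1,0)$ and $H=\operatorname{diag}(0,1)$. It splits into two scalar equations, and

$$A^{(t)}=\operatorname{diag}(3^t,2^{-t}),\qquad G^{(t)}=\operatorname{diag}\Big(\frac{9^t-1}8,\,0\Big),\qquad H^{(t)}=\operatorname{diag}\Big(0,\,\frac43(1-4^{-t})\Big).$$

These weights are positive semidefinite for all $t\ge0$. We have $X_{+,m}=\operatorname{diag}(0,4/3)$ and $\|\mathbf H_k-X_{+,m}\|=\frac43\,4^{-r^k}$. The rate in Theorem 4.2(i) is thus attained for every real $r>1$.

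## 6. Concluding remarks

For a DARE of order $n$ with positive semidefinite weights, the discrete flow behind the AFPI extends to all real times beyond $n-1$, with the weights remaining semidefinite. No smaller threshold works for all equations. The logarithm that achieves this depends only on the determinant of the symplectic pencil. For noninteger orders, our construction evaluates a matrix function, and we do not propose it as a cheaper solver than the AFPI with integer order.

Complex coefficients cannot be avoided in general. For example, by (1.3), no odd power of the scalar triple $(-1,0,0)$ has a real square root in $\mathbb K_1^+$. Theorem 3.4(iv) gives a sufficient condition for real fractional iterates. We have not characterized all the real triples that admit them.
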